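# Maximum Peak Age of Information over a Mission: Exact Distribution and Failure Rate for Tandems of M/M/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that cannot tolerate information older than $L$ fails the first time the Age of Information (AoI) exceeds $L$. The distribution of a single Peak AoI (PAoI) does not determine when this happens, because queuing makes successive peaks dependent. We consider Poisson updates crossing any number $K$ of stable First Come First Serve (FCFS) queues in steady state, with infinite buffers and independent exponential service times of arbitrary rates. We derive the exact probability that $N$ consecutive peaks all stay below $L$, for every $N$ and $L$, as one integral involving a Hankel determinant of size $K+1$. We prove that this probability is asymptotic to $C\Lambda^N$, and we give both constants in terms of $K+1$ roots of one scalar equation. Finally, we compare the failure rate $1-\Lambda$ with the violation probability of a single peak. As $L\to\infty$, their ratio tends to $1$ if the bottleneck load $\rho$ is below $1/2$, and to $(1-\rho)^2$ if it is above.

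## I. Introduction

In remote monitoring and control, a measurement usually crosses several links and processors before it can be used. The AoI is the age of the newest measurement available at the destination [2], and the PAoI is its value just before a delivery [3]. Chiariotti, Vikhrova, Soret and Popovski [1] argued that reliable design needs the probability of rare and damaging values of the age. They derived the distribution of one peak for two FCFS tandems, $M/M/1$ – $M/M/1$ and $M/M/1$ – $M/D/1$.

If one violation is enough to cause damage, the designer needs the probability that none occurs during the whole mission. For a mission of $N$ updates with peaks $\Delta_1,\dots,\Delta_N$, this is the *reliability*
$$R_N=\Pr\Big[\max_{1\le n\le N}\Delta_n\le L\Big].$$
The distribution in [1] gives $R_1$. It does not give $R_N$, since one congestion episode can delay many packets. Computing $R_N$ is a first-passage problem for a $K$-dimensional Markov chain, and the product form of the tandem is lost once we condition on the absence of violations.

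We solve this problem for Poisson updates and any stable tandem of exponential FCFS servers. The contributions are the following:

- The reliability $R_N$ is derived exactly for all $N$, $K$, $L$ and service rates (Theorem 1). The $M/M/1$ – $M/M/1$ distribution of [1] is the case $K=2$, $N=1$.
- The decay rate and the prefactor of $R_N$ are derived exactly at every threshold, with two-sided bounds that hold for all $N$ (Theorem 2). The decay rate per unit time follows (Corollary 2).
- For large thresholds, the failure rate is split into a term due to long gaps between updates and a term due to congestion. Only the second is reduced by the clustering of violations (Theorem 3).

Sec. II reviews earlier work, and Sec. III presents the model and two determinant identities. Sec. IV derives the distribution, Sec. V the failure rate, and Sec. VI the behavior at large thresholds. Sec. VII gives numerical values and Sec. VIII concludes.

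## II. Related work

Most multi-hop results concern the age at one instant or at one delivery; see [4] for a survey. Besides [1], they include the age distribution in preemptive line networks [5] and the mean PAoI in tandems of unit-capacity servers [6]. For non-Poisson input, [7] bounds the tail of the end-to-end waiting time of one packet.

The maximum age has been approached through extreme value theory [8], [9], and consecutive violations have been used as a scheduling metric [10]. For a single queue, the maximum waiting time and the clustering of its exceedances are classical subjects in the limit of high thresholds [11], [12]. For tandems, overflow of the total population has been studied through large deviations and importance sampling [13]. To our knowledge, neither $R_N$ for general $N$ nor its exact decay rate at a finite threshold was known for an FCFS tandem, even with two nodes.

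Our methods draw on interacting particle systems. Without a threshold, the departure times have a determinantal transition kernel, as Johansson [15] and Dieker and Warren [16] showed following Schütz [14]. We use determinants of their type. The new point is that the age constraint acts on these determinants as a periodic boundary condition.

Several ideas from systems on a ring then become useful: parametrizing an eigenvalue by Bethe roots [17], integrating over the parameter of the root equation [18], and interlacing on a circle [19]. Our positivity argument uses compound matrices of cyclic systems, as in [20]. The normalization integral is a relative of the Andréief-type identity in [21]. Obtaining convergence from a minorization is standard for killed chains [22].

## III. System model

Packets are generated by a Poisson process with rate $\lambda$ and cross $K\ge1$ FCFS queues with infinite buffers. The service times $S_{n,i}$ at node $i$ are exponential with rate $\mu_i>\lambda$. They are independent of each other and of the interarrival times $Y_n$. We set $\mu_0=\lambda$ and $\alpha_i=\mu_i-\lambda$, and we fix a threshold $L>0$.

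Let $X_0(n)=g_n$ be the generation time of packet $n$, and let $X_i(n)$ be its departure time from node $i$. Then
$$X_i(n)=\max\{X_i(n-1),X_{i-1}(n)\}+S_{n,i},\qquad \Delta_n=X_K(n)-X_0(n-1).\tag{1}$$
In steady state, the times that one packet spends in the nodes are independent and exponential [23]. Up to translation, the vector $X(n)$ therefore has density
$$\pi(x)=\prod_{i=1}^K\alpha_ie^{-\alpha_i(x_i-x_{i-1})},\qquad x_0\le\dots\le x_K .$$
We write $x$ and $y$ for the vectors of two consecutive packets and define
$$Qf(x)=\mathbb E_x[f(y);\,y_K\le x_0+L],\qquad \mathcal S=\{x_0\le\dots\le x_K<x_0+L\}.$$
Almost surely, a step without violation starts and ends in $\mathcal S$. The reliability is $R_N=\mathbb E_\pi[Q^N1]$.

**Table I. Main notation.**

| Symbol | Definition |
|---|---|
| $M_i(z)$ | $\prod_{l=1}^i\mu_l/(\mu_l-z)$, with $M_0=1$ |
| $M(z)$ | $M_K(z)$ |
| $h(z)$ | $e^{zL}/M(z)$ |
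| $m$ | $\mu_1\mu_2\cdots\mu_K$ |
| $\sigma_0$ | $\lambda+\mu_1+\dots+\mu_K$ |
| $[c^k]f$ | coefficient of $c^k$ in $f$ |

The polynomial $M_i/M$ has degree $K-i$ and leading coefficient $(-1)^{K-i}/(\mu_{i+1}\cdots\mu_K)$. Hence
$$\det\Big[[z^j]\,\frac{M_i(z)}{M(z)}\Big]_{i,j=0}^K=\prod_{l=1}^K\mu_l^{-l}.\tag{2}$$

**Definition 1.** A *chain* on an interval is a family $V=(V_0,\dots,V_K)$ of piecewise $C^1$ functions with values in $\mathbb C^{K+1}$, such that $V_1,\dots,V_K$ are continuous and
$$V_i'=\mu_i(V_{i-1}-V_i),\qquad 1\le i\le K.$$
For $c\ne0$, the chain is *$c$-twisted at $t$* if $V_0(t)=cV_K(t+L)$. For any family $W$ of $K+1$ vector functions, viewed as rows, let
$$\mathcal D[W](x)=e^{\sum_{i=0}^K\mu_ix_i}\det\big(W_0(x_0),\dots,W_K(x_K)\big).$$

With $U_i(t)=e^{\mu_it}V_i(t)$, the chain relation reads $U_i'(t)=\mu_ie^{\mu_it}V_{i-1}(t)$. If $V_0$ jumps, then $V_0'$ contains a Dirac mass. In expectations, this mass is integrated against the density of $y_0$.

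**Lemma 1.** Let $x_0\le\dots\le x_K\le b$. Let $V$ be a chain on $[x_0,b]$ with $V_K(b)=0$ and no jump at $x_0$. Then
$$\mathbb E_x\big[\mathcal D[-V'](y);\,y_K\le b\big]=\lambda m\,\mathcal D[V](x).$$

*Proof.* Write determinants as exterior products, and let
$$H_i(u)=U_i(\max\{u,x_i\})\wedge\dots\wedge U_K(\max\{u,x_K\}).$$
We show by downward induction on $i$ that, for $u\le b$,
$$\mathbb E_x\Big[\bigwedge_{l=i}^K\big(-e^{\mu_ly_l}V_l'(y_l)\big);\,y_K\le b\ \Big|\ y_{i-1}=u\Big]=\mu_i\cdots\mu_K\,H_i(u).$$
The lemma is the case $i=0$, with the convention $y_{-1}=x_0$.

Given $y_{i-1}=u$, the variable $y_i$ has density $\mu_ie^{-\mu_i(t-w)}$ on $t>w=\max\{u,x_i\}$. For $i=K$, the claim follows from $V_K(b)=0$. For $i<K$, the left side equals
$$\mu_i\cdots\mu_K\,e^{\mu_iw}\int_w^b\big(-V_i'(t)\big)\wedge H_{i+1}(t)\,dt .$$
We have $H_{i+1}(b)=0$. We also have $V_i(t)\wedge H_{i+1}'(t)=0$ almost everywhere. Indeed, factor $l$ has a nonzero derivative only if $t>x_l\ge x_{l-1}$, and then this derivative and the preceding factor are both multiples of $V_{l-1}(t)$. Integration by parts leaves $\mu_i\cdots\mu_K\,U_i(w)\wedge H_{i+1}(w)$, which equals $\mu_i\cdots\mu_KH_i(u)$. ∎

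**Corollary 1.** Let $x\in\mathcal S$, and let $V$ be a chain that is $c$-twisted at $x_0$ and has no jump there. Then
$$Q\,\mathcal D[-V'](x)=\lambda m\,(1-1/c)\,\mathcal D[V](x).$$

*Proof.* Take $b=x_0+L$ and subtract the constant vector $V_K(b)=V_0(x_0)/c$ from every $V_i$. The result is a chain to which Lemma 1 applies. Its row $0$ is $(1-1/c)V_0(x_0)$, so the subtraction in the other rows does not affect the determinant. ∎

**Lemma 2.** Let $V$ be a chain that is $c$-twisted at $a$, and fix $x_K=a+L$. Then
$$\int_{a\le x_0\le\dots\le x_K}\pi(x)\,\mathcal D[V](x)\,dx_0\cdots dx_{K-1}=\frac{h(\lambda)}{c}\,\mathcal D[V](a,\dots,a).$$

*Proof.* The integrand equals
$$\frac{e^{\lambda x_K}}{M(\lambda)}\det\big(U_1'(x_0),\dots,U_K'(x_{K-1}),V_K(x_K)\big).$$
Integrate over $x_0,x_1,\dots$ in this order. The integral over $x_{i-1}\in[a,x_i]$ turns its row into $U_i(x_i)-U_i(a)$. The first term is parallel to the next row and drops out. The determinant thus becomes $(-1)^K\det(U_1(a),\dots,U_K(a),V_0(a)/c)$. Moving the last row to the front gives the claim. ∎

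## IV. Maximum PAoI distribution for the $K$-node tandem

In this section, $\oint$ denotes $1/(2\pi\mathrm i)$ times the integral over a positively oriented circle enclosing $0,\mu_1,\dots,\mu_K$.

**Definition 2.** For $n\in\mathbb Z$, $u>0$ and $|c|>1$, the auxiliary function $G_n$ is
$$G_n(u)=\sum_{k=-\infty}^{\lfloor u/L\rfloor}c^k\oint z^{-n}M(z)^{k+1}e^{z(u-kL)}\,dz .$$

For $k<0$, only the residue at $0$ contributes. It is a polynomial in $k$, so the series converges.

**Theorem 1.** For every $N\ge1$,
$$R_N=(-1)^{\frac{K(K+1)}2}\,h(\lambda)e^{\lambda L}\lambda^Nm^{N-K-2}\int_L^{(N+2)L}e^{-\sigma_0u}\,[c^2]\Big\{(1-1/c)^N\det\big[G_{N-i-j}(u)\big]_{i,j=0}^K\Big\}\,du.\tag{3}$$

The coefficient in (3) is a finite sum. Between consecutive multiples of $L$ it is a combination of polynomials times exponentials, so the integral is elementary. Equal service rates need no separate treatment.

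The proof has three steps. We build a sequence of twisted chains, identify the first one, and then apply Corollary 1 once per packet.

### A. A sequence of chains

For $N\ge1$ and $t<L$, let $V^N_i(t)$ be the vector with components
$$V^N_{i,j}(t)=\sum_{k\le1-t/L}c^k\oint z^{j-N}M_i(z)M(z)^ke^{z(L-t-kL)}\,dz,\qquad j=0,\dots,K.\tag{4}$$
Differentiation multiplies the integrand by $-z$, and $-zM_i=\mu_i(M_{i-1}-M_i)$. So the chain relation holds between multiples of $L$.

The term of index $k\ge1$ enters at $t=L-kL$ with value $c^k\oint z^{j-N}M_iM^k\,dz$. This integrand has degree $j-N-i-kK$ at infinity. The value is therefore zero unless $N=1$, $i=0$, $j=K$ and $k=1$, when it is $(-1)^Kmc$.

Each $V^N$ is thus a chain. Shifting $k$ by one shows that it is $c$-twisted at every $t<0$. For $N\ge2$ we have $-(V^N)'=V^{N-1}$. We define $V^0=-(V^1)'$. It is given by (4) with $N=0$, plus the mass $(-1)^Kmc\,\delta(t)$ in entry $(0,K)$.

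### B. The initial condition

We claim that, for $y\in\mathcal S$ with $y_K<L$,
$$[c^1]\,\mathcal D[V^0](y)=A\,\delta(y_0),\qquad A=(-1)^{\frac{K(K+1)}2}e^{(\sigma_0-\lambda)L}\,m^{K+2}\prod_{l=1}^K\mu_l^{-l}.\tag{5}$$

First consider the part without the Dirac mass. When $N=0$, the terms of (4) with $k<0$ vanish, and so does the term $k=0$ in row $0$. If $y_0>0$, row $0$ is therefore zero. If $y_0<0$, the coefficient of $c$ is the determinant that uses $k=1$ in row $0$ and $k=0$ in the other rows. Combine its columns using the coefficients of the polynomial $1/M(z)$. Every integrand becomes entire, so this combination is zero and the determinant vanishes.

The Dirac mass contributes $mc\,\delta(y_0)$ times the $K\times K$ determinant with rows
$$U_i(y_i)=\Big(e^{\mu_iy_i}\oint z^jM_i(z)e^{z(L-y_i)}dz\Big)_{j=0}^{K-1},\qquad i=1,\dots,K .$$
Here $U_1$ is constant, and $U_i'$ is a scalar multiple of $U_{i-1}$ for $i\ge2$. By induction, $U_i(t)-U_i(L)$ lies in the span of $U_1(L),\dots,U_{i-1}(L)$, so we may set every $y_i$ equal to $L$. The matrix is then triangular, with diagonal entries $(-1)^ie^{\mu_iL}\mu_1\cdots\mu_i$. This proves (5).

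### C. Propagation and unconditioning

Let $p_N(x)$ be the density at $0$ of $g_N$ on the event $\{\Delta_1,\dots,\Delta_N\le L\}$, given $X(0)=x$. Then $p_0(x)=\delta(x_0)$ and $p_N=Qp_{N-1}$. We show that, for $x\in\mathcal S$ with $x_K<L$,
$$A\,p_N(x)=(\lambda m)^N\,[c^1]\big\{(1-1/c)^N\,\mathcal D[V^N](x)\big\}.\tag{6}$$
The case $N=0$ is (5). For $N\ge1$, we ignore the null set $x_0=0$ and distinguish two cases.

- If $x_0>0$, the left side vanishes because $g_N>0$. The right side vanishes because (4) contains no positive power of $c$ for $0<t<L$.
- If $x_0<0$, a step without violation has $y_K\le x_0+L<L$. The induction hypothesis applies to $y$, and Corollary 1 gives (6).

Extracting a coefficient commutes with these integrals, because the series converge uniformly on $|c|=2$ for bounded $t$.

By translation invariance, $R_N=\int_{\mathcal S}\pi(x)p_N(x)\,dx_0\cdots dx_K$. States with $x_K\ge L$ have $x_0>0$ and contribute nothing. Put $x_K=a+L$ with $a<0$ and apply Lemma 2:
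$$R_N=\frac{(\lambda m)^Nh(\lambda)}{A}\int_{-\infty}^0[c^2]\big\{(1-1/c)^N\mathcal D[V^N](a,\dots,a)\big\}\,da .$$
By (2),
$$\mathcal D[V^N](a,\dots,a)=e^{\sigma_0a}\det\big[G_{N-i-j}(L-a)\big]_{i,j=0}^K\prod_{l=1}^K\mu_l^{-l}.$$
Now substitute $u=L-a$. The integrand, with its prefactor, is the density of $g_N-X_K(0)+2L$ on the event of no violation. On this event $g_N-g_0\le NL$, so the density vanishes for $u>(N+2)L$. This gives (3). ∎

Formula (3) is symmetric in $\mu_1,\dots,\mu_K$, as Weber's interchangeability theorem [24] requires. The position of the bottleneck, whose effect appeared negligible in the $M/M/1$ – $M/M/1$ plots of [1], has no effect at all.

## V. Failure rate of the $K$-node tandem

For long missions, the reliability is governed by the roots of
$$h(z)=e^{zL}\prod_{l=1}^K\Big(1-\frac z{\mu_l}\Big)=c,\qquad c>0.\tag{7}$$
There are infinitely many roots, by Hadamard's factorization theorem. Those in any right half-plane are bounded, uniformly for bounded $c$. List them with multiplicity by decreasing real part as $z_0(c),z_1(c),\dots$, and define
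$$\sigma(c)=\sum_{j=0}^Kz_j(c),\qquad \Lambda(c)=\Big(1-\frac1c\Big)\frac{\lambda m}{z_0(c)\cdots z_K(c)}.$$
We call $c$ *exceptional* if $c=1$ or if (7) has a multiple root. There are finitely many such values, since $h'$ has finitely many zeros. At these values, the formulas are understood as limits.

**Theorem 2.** There is a unique $c_*>0$ with $\sigma(c_*)=\sigma_0$. Put
$$z_j=z_j(c_*),\qquad\Lambda=\Lambda(c_*),\qquad B=\frac{h(\lambda)}{c_*},\qquad\kappa_j=L-\sum_{l=1}^K\frac1{\mu_l-z_j}.$$
Then $0<\Lambda<1$ and, for every $N\ge1$,
$$B\Lambda^N\le R_N\le B\Lambda^N+1-B.\tag{8}$$
Moreover, $R_N=C\Lambda^N(1+O(q^N))$ for some $q<1$, where
$$C=\frac{B^2\prod_{j\ne k}(z_j-z_k)}{\prod_l\alpha_l\;\prod_{j,l}(\mu_l-z_j)\;\sum_j\prod_{k\ne j}\kappa_k}.\tag{9}$$
Here $j,k$ range over $0,\dots,K$ and $l$ over $1,\dots,K$. The product in the numerator is over ordered pairs.

Corollary 1 produces many eigenfunctions of $Q$. The main task is to show that the $K+1$ rightmost roots give the positive one, for all parameter values.

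### A. The rightmost roots

**Lemma 3.** For every $c>0$, $\operatorname{Re}z_K(c)>\operatorname{Re}z_{K+1}(c)$. The function $\sigma$ is real-valued and analytic. It tends to $-\infty$ as $c\to0$ and to $+\infty$ as $c\to\infty$.

*Proof.* For real $s$ and $v$, the modulus $|h(s+\mathrm iv)|$ increases strictly with $|v|$. The imaginary part of $h'/h$ is nonzero off the real axis. On the real axis, $\log|h|$ is strictly concave on every interval without zeros of $h$. A vertical line that contains roots therefore contains either one simple conjugate pair or one real root of multiplicity at most two.

Suppose that $z_K$ and $z_{K+1}$ have the same real part $s$. Then exactly $K$ roots have a larger real part. Also, $h<c$ on the real axis just to the right of $s$: a conjugate pair gives $|h(s)|<c$, and a double root is a strict local maximum. Since $h-c$ has sign $(-1)^K$ at $+\infty$, the number of real roots beyond $s$ has the parity of $K+1$. Nonreal roots come in pairs, so the total cannot be $K$. This proves the gap.

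The set $\{z_0,\dots,z_K\}$ is thus closed under conjugation. Locally in $c$, a fixed contour separates it from the other roots. So $\sigma$ is real and analytic.

As $c\to0$, Hurwitz's theorem shows that $K$ roots tend to $\mu_1,\dots,\mu_K$ and that all others leave every right half-plane. Hence $z_K$ is eventually real and tends to $-\infty$.

As $c\to\infty$, choose $a>\max_l\mu_l$ with $|h(a)|=c$. Then $a\to\infty$, and $h(a+w)/c\to(-1)^Ke^{wL}$ locally uniformly. The limit equals $1$ at infinitely many imaginary points, so eventually $\operatorname{Re}z_K\ge a-1$. ∎

### B. A positive eigenfunction

For $x\in\mathcal S$ and $z_j=z_j(c)$, define
$$\varphi_c(x)=e^{\sum_{i=0}^K\mu_ix_i}\,\frac{\det[M_i(z_j)e^{-z_jx_i}]_{i,j=0}^K}{\det[M_i(z_j)]_{i,j=0}^K},\tag{10}$$
and let $\varphi_c=0$ outside $\mathcal S$. By (2) and (7),
$$\det[M_i(z_j)]=\prod_jM(z_j)\prod_l\mu_l^{-l}\prod_{j<k}(z_k-z_j),\qquad \prod_jM(z_j)=\frac{e^{\sigma(c)L}}{c^{K+1}}>0.\tag{11}$$
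The ratio in (10) is therefore an entire symmetric function of the roots, and it is continuous in $c$.

The chain $V_i(t)=(M_i(z_j)e^{-z_jt})_j$ is $c$-twisted everywhere, and $\mathcal D[-V']=z_0\cdots z_K\,\mathcal D[V]$. Corollary 1 and (10) give
$$Q\varphi_c=\Lambda(c)\varphi_c,\qquad \varphi_c(x_0+t,\dots,x_K+t)=e^{(\sigma_0-\sigma(c))t}\varphi_c(x).\tag{12}$$
Since $\varphi_c(0)=1$, we have $\Lambda(c)=Q\varphi_c(0)$. So $\Lambda(c)$ and (12) extend continuously to exceptional $c$.

**Lemma 4.** For every $c>0$, $\varphi_c\ge0$. The function $\sigma$ is strictly increasing.

*Proof.* By continuity and (12), it suffices to take $c$ nonexceptional and $0=x_0<x_1<\dots<x_K<L$. For large $n$, let
$$h_n(z)=\frac{(1+zL/n)^n}{M(z)},\qquad k_i=\lfloor nx_i/L\rfloor,\qquad d=n+K.$$
Write $(-1)^Kh_n=\ell_1\cdots\ell_d$, where $\ell_{k_i+i}(z)=z/\mu_i-1$ for $1\le i\le K$ and all other factors equal $1+zL/n$. Each factor has the form $\ell_r=(z-a_r)/b_r$ with $a_r$ real and $b_r>0$.

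Let $e_r(z)=1/(\ell_1(z)\cdots\ell_r(z))$ for $0\le r<d$. If $h_n(z)=c$, then
$$ze_r=a_re_r+b_re_{r-1}\quad(1\le r<d),\qquad ze_0=a_de_0+(-1)^Kc\,b_d\,e_{d-1}.$$
Thus $e(z)$ is an eigenvector of a cyclic bidiagonal matrix $E$, whose characteristic polynomial is proportional to $h_n-c$.

Consider the additive compound of $E$, the operator
$$u_0\wedge\dots\wedge u_K\mapsto\sum_ju_0\wedge\dots\wedge Eu_j\wedge\dots\wedge u_K .$$
Its eigenvalues are the sums of $K+1$ eigenvalues of $E$ with distinct indices. Its off-diagonal entries in the standard basis are nonnegative. Indeed, the corner entry of $E$ moves a basis vector past $K$ others, which cancels the sign $(-1)^K$. By the Perron–Frobenius theorem, the largest real part $\sigma_n(c)$ of its spectrum is an eigenvalue with a nonnegative eigenvector, and $\sigma_n(c)$ is nondecreasing in $c$.

In each right half-plane, $|1+zL/n|^n$ is bounded below for large $n$, so the roots of $h_n=c$ there are uniformly bounded. By Hurwitz's theorem and Lemma 3, the $K+1$ rightmost roots $\zeta_j$ converge to the $z_j$. For large $n$ they are simple and strictly to the right of all other roots.

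Hence $\sigma_n(c)=\sum_j\zeta_j$ is a simple eigenvalue of the compound, with eigenvector $e(\zeta_0)\wedge\dots\wedge e(\zeta_K)$. Any two nonzero maximal minors of the matrix $[e_r(\zeta_j)]$ therefore have a positive ratio.

Let $w_j=(1+\zeta_jL/n)^{-1}$, and take $n$ so large that $k_1\ge K$. The minors with rows $k_i+i$, $0\le i\le K$, and with rows $0,\dots,K$ are, respectively,
$$(-1)^{\frac{K(K+1)}2}\det[M_i(\zeta_j)w_j^{k_i}]\qquad\text{and}\qquad\Big(-\frac Ln\Big)^{\frac{K(K+1)}2}\prod_jw_j^K\prod_{j<k}(\zeta_k-\zeta_j).$$
The product $\prod_jw_j$ is real and tends to $1$. It follows that
$$\frac{\det[M_i(\zeta_j)w_j^{k_i}]}{\prod_{j<k}(\zeta_k-\zeta_j)}\ge0 .$$
Letting $n\to\infty$ and using (11) gives $\varphi_c(x)\ge0$.

Finally, $\sigma=\lim_n\sigma_n$ is nondecreasing. It is analytic and nonconstant, so it is strictly increasing. ∎

**Lemma 5.** Identify states that differ by a translation. There are $\varepsilon>0$ and an absolutely continuous probability measure $\nu$ such that $Q^2(x,\cdot)\ge\varepsilon\,Q1(x)\,\nu(\cdot)$ for all $x\in\mathcal S$. Moreover, for each $c>0$, we have $\Lambda(c)>0$, and $\varphi_c/Q1$ lies between two positive constants on $\mathcal S\cap\{x_0=0\}$.

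*Proof.* Take $x_0=0$ and omit the packet index. A step without violation needs $S_i\le L-x_i$ for all $i\ge1$, so $Q1(x)\le m\prod_{i\ge1}(L-x_i)$.

Conversely, consider the event that $Y\in[L/4,L/2]$ and $S_i\le(L-x_i)/(2K)$ for all $i\ge1$. Its probability is at least a positive constant times $\prod_{i\ge1}(L-x_i)$. By (1), $y_K$ is the largest of $Y+S_1+\dots+S_K$ and the sums $x_i+S_i+\dots+S_K$. On this event we thus have $y_K\le L$ and $y_K-y_0\le3L/4$.

From any such $y$, consider the event that the next interarrival time lies in $[3L/4,7L/8]$ and the next service times sum to at most $L/8$. There is again no violation. The packet finds the tandem empty, so its state depends only on its own service times. Let $\nu$ be the conditional law of that state. This proves the minorization.

The function $\varphi_c$ is nonnegative, analytic and not identically zero on $\mathcal S$, so it is positive almost everywhere. Hence $\Lambda(c)=Q\varphi_c(0)>0$ and $\int\varphi_c\,d\nu>0$. A step without violation moves $x_0$ by at most $L$. The upper bound on $\varphi_c/Q1$ now follows from $\Lambda(c)\varphi_c=Q\varphi_c$, and the lower bound from $\Lambda(c)^2\varphi_c=Q^2\varphi_c$. ∎

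### C. Proof of Theorem 2

*The rate and the bounds.* Lemmas 3 and 4 give a unique $c_*$. By (12), $\varphi=\varphi_{c_*}$ is translation invariant. By Lemma 5, the Markov kernel
$$P(x,dy)=\frac{Q(x,dy)\,\varphi(y)}{\Lambda\varphi(x)}$$
satisfies Doeblin's condition in two steps. Therefore, uniformly on $\mathcal S$,
$$Q^N1=\Lambda^{N-1}\varphi\,P^{N-1}(Q1/\varphi)=\Lambda^N\varphi\,\big(A_0+O(q^N)\big)\tag{13}$$
for some $A_0>0$ and $q<1$.

By (1), $Q^N1(x)$ is nonincreasing in $x_1,\dots,x_K$. By (13), so is $\varphi$. Thus $0\le\varphi\le\varphi(0)=1$, and $\Lambda\le Q1(0)<1$. Lemma 2 gives $\mathbb E_\pi\varphi=B$, and so
$$R_N-B\Lambda^N=\mathbb E\big[1-\varphi(X(N));\ \Delta_1,\dots,\Delta_N\le L\big].$$
The right side lies in $[0,1-B]$, since $X(N)$ has law $\pi$. This proves (8). Averaging (13) gives the asymptotic formula with $C=A_0B$.

*Time reversal.* Up to translation, two consecutive packets have a joint density proportional to
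$$\exp\Big(\lambda(x_K-y_0)-\sum_{i=1}^K\mu_i\big(y_i-x_{i-1}-[y_{i-1}-x_i]^+\big)\Big),$$
supported on ordered vectors with $x_i\le y_i$ for all $i$. Let $x^*_i=-x_{K-i}$. Replacing $(x,y)$ by $(y^*,x^*)$ and reversing the order of the servers preserves both this density and the peak $y_K-x_0$.

Let $\varphi^*(x)$ be the function (10) of the reversed tandem, evaluated at $x^*$. The reversed tandem has the same $h$, $\Lambda$ and $B$. It follows that
$$\mathbb E_\pi[\varphi^*\,Q^N1]=\Lambda^N\,\mathbb E_\pi\varphi^*=B\Lambda^N.$$
Comparing with (13) gives $C=B^2/\mathbb E_\pi[\varphi\varphi^*]$.

*The normalization.* By continuity in $\lambda$, we may assume that $c_*$ is nonexceptional. The exponential prefactors in $\pi\varphi\varphi^*$ cancel, so
$$\mathbb E_\pi[\varphi\varphi^*]=\frac{\mathcal I\,\prod_l\alpha_l}{\det[M_i(z_j)]\,\det[1/M_i(z_j)]},$$
where
$$\mathcal I=\int_{0=x_0\le\dots\le x_K\le L}\det[M_i(z_j)e^{-z_jx_i}]\,\det[e^{z_jx_i}/M_i(z_j)]\,dx_1\cdots dx_K.$$
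By (11) and Vandermonde's formula, the denominator equals $\prod_{j\ne k}(z_j-z_k)/\prod_{j,l}(\mu_l-z_j)$. It remains to show that $\mathcal I=\sum_j\prod_{k\ne j}\kappa_k$.

In the exterior algebra with generators $\xi_j,\eta_j$, $0\le j\le K$, let
$$v_i(t)=\sum_jM_i(z_j)e^{-z_jt}\xi_j,\qquad w_i(t)=\sum_j\frac{e^{z_jt}}{M_i(z_j)}\eta_j,\qquad\omega_i=v_iw_i,\qquad\beta_i=\frac{v_iw_{i-1}}{\mu_i}.$$
The two-forms $\omega_i$ and $\beta_i$ commute. At equal arguments they satisfy
$$\beta_i'=\omega_{i-1}-\omega_i,\qquad \beta_i^2=\omega_i\beta_i=\omega_{i-1}\beta_i=0.$$
Put $\Omega_k(t)=\int_0^t\omega_0-\sum_{i=1}^k\beta_i(t)$, so that $\Omega_k'=\omega_k$. We claim that
$$\int_{0\le x_1\le\dots\le x_k\le t}\omega_0(0)\,\omega_1(x_1)\cdots\omega_k(x_k)\,dx=\frac{\omega_0(0)\,\Omega_k(t)^k}{k!}.\tag{14}$$
This is trivial for $k=0$. For $k\ge1$, both sides vanish at $t=0$, because $\omega_0\beta_1\cdots\beta_k=0$. Their derivatives agree by induction, because $\Omega_k^{k-1}\omega_k=\Omega_{k-1}^{k-1}\omega_k$.

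For $j\ne k$, the coefficient of $\xi_j\eta_k$ in $\Omega_K(t)$ is $-1/(z_k-z_j)$ plus a multiple of $e^{(z_k-z_j)t}$. The relation $\Omega_K'=\omega_K$ determines this multiple. At $t=L$ the coefficient is
$$\frac{h(z_k)/h(z_j)-1}{z_k-z_j}=0.$$
The coefficient of $\xi_j\eta_j$ in $\Omega_K(L)$ is $\kappa_j$, and $\omega_0(0)=\sum_{j,k}\xi_j\eta_k$. Take $k=K$ and $t=L$ in (14), and read off the coefficient of $\prod_j\xi_j\eta_j$. This gives $\mathcal I=\sum_j\prod_{k\ne j}\kappa_k$, which proves (9). ∎

### D. Missions of fixed duration

Let $g_0=0$, and let $n^*\ge1$ be the first index with $\Delta_{n^*}>L$. The corresponding violation begins at time $F=g_{n^*-1}+L$.

**Corollary 2.** There is a unique $\tilde c\in(0,c_*)$ with $\Lambda(\tilde c)=1$. Put $\gamma=\sigma_0-\sigma(\tilde c)>0$. Then $e^{\gamma t}\Pr[F>t]$ stays between two positive constants for all $t\ge0$.

*Proof.* As $c\to0$, we have $c=h(z_K)$ with $z_K\to-\infty$, so $\Lambda(c)\sim\lambda/(c|z_K|)\to\infty$. Since $\Lambda(c_*)<1$, some $\tilde c$ exists. By (12),
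$$Z_n=\varphi_{\tilde c}(X(n))\,\mathbf 1\{\Delta_1,\dots,\Delta_n\le L\}$$
is a martingale, and its mean is finite and positive.

For $t\ge L$, let $\tau$ be the first index with $g_\tau>t-L$. Then $\{F>t\}=\{\Delta_1,\dots,\Delta_\tau\le L\}$, and $g_\tau\le t$ on this event. The stopped martingale is bounded, so $\mathbb EZ_\tau=\mathbb EZ_0$. Lemma 5 and (12) give positive constants $C_1,C_2$ with
$$C_1e^{\gamma t}\Pr[\Delta_1,\dots,\Delta_{\tau+1}\le L]\le\mathbb EZ_0\le C_2e^{\gamma t}\Pr[F>t].$$
The event on the left contains $\{F>t+L\}$, which proves the bounds. They determine $\gamma$, and hence $\tilde c$, uniquely. ∎

## VI. Failure rate for large thresholds

Let $\mu_*=\min_{l\ge1}\mu_l$, $\alpha_*=\mu_*-\lambda$ and $\rho=\lambda/\mu_*$. Let $T$ be the stationary system time, a sum of independent exponential variables with rates $\alpha_l$.

**Theorem 3.** For fixed rates, as $L\to\infty$, we have $B\to1$ and
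$$1-R_1\sim M(\lambda)e^{-\lambda L}+\frac1\rho\Pr[T>L],\tag{15}$$
$$1-\Lambda\sim M(\lambda)e^{-\lambda L}+\frac{(1-\rho)^2}\rho\Pr[T>L].\tag{16}$$
In particular, $\sup_N|R_N-\Lambda^N|\to0$. The ratio $(1-\Lambda)/(1-R_1)$ tends to $1$ if $\rho<1/2$, and to $(1-\rho)^2$ if $\rho>1/2$.

*Proof.* We first prove (15). By the symmetry of (3), assume $\mu_K=\mu_*$. Let $J_k=X_k(0)-X_{k-1}(0)$ and $I_k=X_k(1)-X_k(0)$. Then
$$I_0=Y_1,\qquad I_k=[I_{k-1}-J_k]^++S_{1,k},\qquad \Delta_1=J_1+\dots+J_K+I_K.$$
Set $\Phi_k(s,w)=\mathbb E\,e^{s(J_1+\dots+J_k)+wI_k}$. Integrating over $J_k$ and $S_{1,k}$ gives
$$\Phi_k(s,w)=\frac{\mu_k\alpha_k}{(\mu_k-w)(\alpha_k-s+w)}\Big(\Phi_{k-1}(s,w)+\frac w{\alpha_k-s}\Phi_{k-1}(s,s-\alpha_k)\Big).$$
Consequently
$$\mathbb E\,e^{s\Delta_1}=\frac{\lambda M(s)}{\lambda-s}+\sum_{k=1}^K\frac{s\,\Phi_{k-1}(s,s-\alpha_k)}{\alpha_k-s}\prod_{l\ge k}\frac{\mu_l}{\mu_l-s},\tag{17}$$
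and every term is a rational function with real poles. The first term contributes a tail asymptotic to $M(\lambda)e^{-\lambda L}$.

For $s<\alpha_*$, we have $\Phi_{k-1}(s,s-\alpha_k)\le\Phi_{k-1}(s,0)=\prod_{l<k}\alpha_l/(\alpha_l-s)$. The sum in (17) therefore has no pole below $\alpha_*$. At $\alpha_*$, its terms with $k<K$ have poles of lower order than $\mathbb E\,e^{sT}$.

For $k=K$, note that $I_{K-1}\le Y_1+\sum_lS_{1,l}$, and that this bound is independent of the $J_l$. Hence $\Phi_{K-1}(s,s-\alpha_*)\sim\Phi_{K-1}(s,0)$ as $s\uparrow\alpha_*$. The sum is thus asymptotic to $\rho^{-1}\mathbb E\,e^{sT}$, and partial fractions give (15).

To prove (16), fix $0<\delta<\alpha_*/3$ and let $c=h(s)$ with $|s-\lambda|\le\delta$. Let $\Gamma$ be a fixed contour around $\mu_1,\dots,\mu_K$ in the half-plane $\operatorname{Re}z\ge\mu_*-\delta$. On $\Gamma$, and outside it in this half-plane,
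$$|c/h(z)|=O\big(ce^{-(\mu_*-\delta)L}\big)=o(1).$$
By Rouché's theorem, exactly $K$ roots lie inside $\Gamma$. For large $L$, the function $h$ increases on $(-\infty,\mu_*-\delta]$, and $|h(z)|\ge|h(\operatorname{Re}z)|$. The next root is therefore $z_K=s$.

For $f(z)=z$ or $f(z)=\log z$, the argument principle gives
$$\sum_{j<K}f(z_j)-\sum_{l=1}^Kf(\mu_l)=-\frac1{2\pi\mathrm i}\int_\Gamma f'\log\Big(1-\frac ch\Big)dz=\frac c{2\pi\mathrm i}\int_\Gamma f'Me^{-zL}dz+O\big(c^2e^{-2(\mu_*-\delta)L}\big).$$
Let $\Sigma=\sum_lS_{1,l}$, with density $p_\Sigma$. The main term is $-c\,p_\Sigma(L)$ for $f(z)=z$. For $f(z)=\log z$ it is $-c\Pr[\Sigma>L]\sim-c\,p_\Sigma(L)/\mu_*$. In both cases the error is of smaller order, uniformly in $s$, because $3\delta<\alpha_*$.

The equation $\sigma(c)=\sigma_0$ now reads
$$s-\lambda=h(s)\,p_\Sigma(L)(1+o(1)).$$
Its right side is exponentially small. By the intermediate value theorem it has a solution, and this solution is exponentially close to $\lambda$. Thus $B=h(\lambda)/h(s)\to1$, and $s-\lambda\sim h(\lambda)p_\Sigma(L)=p_T(L)$, where $p_T$ is the density of $T$. Taking logarithms in the definition of $\Lambda$ gives
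$$-\log\Lambda=(1+o(1))\,M(\lambda)e^{-\lambda L}+\Big(\frac1\lambda-\frac1{\mu_*}+o(1)\Big)p_T(L).$$
Since $p_T(L)\sim\alpha_*\Pr[T>L]$, this is (16). The last two claims follow from (8) and from comparing the exponents $\lambda$ and $\alpha_*$. ∎

## VII. Numerical results

As a check on (3), take $K=N=1$ and $\mu_1=1$, and let $0<s<L$. The integrand, with its prefactor, equals
$$\alpha_1\lambda e^{\lambda(L-s)-L}(e^s-1-s)\ \text{ at }u=L+s,\qquad \alpha_1\lambda e^{-\lambda s}\big(1-(1+L-s)e^{s-L}\big)\ \text{ at }u=2L+s.$$
Direct integration, using $\Delta_1=\max\{Y_1,J_1\}+S_{1,1}$, gives the same two densities.

Table II uses the service rates of [1], $\mu_1=1$ and $\mu_2=1.25$, with $L=30$. The values are evaluated from (7), (8) and (17), without simulation. We take $N=4000\lambda$, so that the three missions have the same mean duration.

**Table II. Violations of one peak and mission reliability.**

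| $\lambda$ | $1-R_1$ | $1-\Lambda$ | $1-B$ | $R_N$ |
|---|---|---|---|---|
| 0.25 | $9.22\cdot10^{-4}$ | $9.22\cdot10^{-4}$ | $1.4\cdot10^{-8}$ | 0.398 |
| 0.50 | $2.85\cdot10^{-6}$ | $1.48\cdot10^{-6}$ | $1.2\cdot10^{-5}$ | 0.997 |
| 0.75 | $1.47\cdot10^{-3}$ | $9.33\cdot10^{-5}$ | $6.7\cdot10^{-3}$ | 0.750–0.758 |

Both criteria favor the middle rate. This agrees with (15) and (16), whose common exponent $\min\{\lambda,\mu_*-\lambda\}$ is largest at $\rho=1/2$.

The two criteria rank the other rates in opposite orders. The PAoI distribution prefers $\lambda=0.25$ to $\lambda=0.75$, but the mission is almost twice as likely to succeed at $\lambda=0.75$. At low load, violations come from isolated gaps between updates. At high load, they are concentrated in a few congestion episodes.

## VIII. Conclusions and future work

For Poisson updates in a stationary tandem of exponential FCFS queues, we derived the distribution of the maximum PAoI over any number of packets, together with its exact decay rate and prefactor. A freshness requirement for an entire mission can be checked by solving one real equation, $\sigma(c)=\sigma_0$, whose left side is monotone, and applying (8).

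Lemma 1 uses the exponential distribution at every node and at the source. The results therefore do not cover the $M/M/1$ – $M/D/1$ tandem of [1], whose mission reliability we leave open. Other natural extensions are cross traffic, packet losses, and controllers that tolerate short violations.
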